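\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\sG}{\mathcal{G}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pri}{\mathrm{Pri}}
\newcommand{\rel}{\mathrm{Rel}}
\newcommand{\id}{\mathrm{ID}}
\newcommand{\Bin}{\mathrm{Bin}}

\allowdisplaybreaks

\title{\bf A Short Proof of Asymptotic Optimality for\\ Contextual Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen and Hou that relaxing the budget of a discounted contextual restless bandit with $N$ arms raises its value by only $\mathcal{O}(\sqrt N)$. We serve the arms in a fixed order. The first $k$ arms then behave as if there were no budget until their own demand exceeds it, and Chebyshev's inequality finishes the proof. The bound is explicit, holds for every $N$, does not depend on the number of states, and needs no rationality assumption. With Hoeffding's inequality in place of Chebyshev's, the same argument gives the optimal dependence on the discount factor.
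\end{abstract}

\section{Introduction}

Restless bandits \cite{whittle} model a population of Markov decision processes, called arms, that compete for a limited number of activations at each time. The usual way to study them is to enforce the budget only on average, which decouples the arms. Chen and Hou \cite{chenhou}, motivated by demand response, formulated \emph{Contextual Restless Bandits} (CRB), in which an exogenous context affects the rewards, the transitions and the budget. A related model with shared signals had been studied by Brown and Zhang \cite{bz22}. The main theorem of \cite{chenhou} states that, for identical arms started in steady state under a periodic context, the relaxation overestimates the optimal discounted reward by $\mathcal O(\sqrt N)$.

Existing proofs of such bounds track how errors accumulate in the constrained system. The proof in \cite{chenhou} follows Gast, Gaujal and Yan \cite{ggy}, who adapt Weber and Weiss \cite{ww}. It builds a configuration with exactly the steady-state proportions, derives a Bellman inequality there, and invokes a Lipschitz estimate for the optimal $N$-arm value function. For discounted models with one relaxed constraint per period, $\mathcal O(\sqrt N)$ bounds are obtained in \cite{zf,ghosh,bz25} by analyzing policies derived from a fluid linear program.

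The simplest earlier argument that we know is the virtual-arm method of Hong, Xie, Chen and Wang \cite{ftva}, written for average reward. There the controller simulates $N$ additional unconstrained arms and couples them to the real ones. The proof bounds the rate at which real and virtual arms separate and the cost of each separation. This controller has internal states, so applying the method to the policy class of \cite{chenhou} also requires the theorem that stationary policies are optimal. The same authors later introduced the memoryless \emph{ID policy} \cite{id}, which serves the arms in a fixed order. They analyze it for average reward through Lyapunov functions on subsets of arms, under an aperiodic unichain assumption.

\vspace{1pt}
\emph{Our Contributions}. We take the policy from \cite{id} and the comparison with independent arms from \cite{ftva}. What we add is the observation that, with a fixed order and discounting, the loss of each arm is bounded by \emph{one hitting time of the unconstrained system}. No probability in the constrained system has to be estimated. This has three consequences:
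\begin{itemize}
\item[1)] The theorem of \cite{chenhou} follows from a union bound and Chebyshev's inequality (Theorem \ref{thm:main}). The proof uses no Bellman equation, Lipschitz estimate or Lyapunov function, no controller with internal states, and no theorem on Markov decision processes.
\item[2)] The statement becomes stronger. The kernel may be irrational, the state space may be countable, the budgets need not be integers, and the constant is explicit.
\item[3)] In terms of the effective horizon $H=1/(1-\beta)$, where $\beta$ is the discount factor, the argument gives the order $H\sqrt{N\ln (eH)}$, which is optimal (Theorem \ref{thm:sharp}). The discounted bounds of \cite{zf,ghosh,bz25}, which do not assume a steady-state start, are at least quadratic in $H$; see the review in \cite[Section 2]{id}.
\end{itemize}

Section \ref{sec:problem} recalls the model and Section \ref{sec:policy} defines the policy. Section \ref{sec:analysis} proves a preliminary lemma and states the theorems. Section \ref{sec:conclusion} concludes, and the appendices prove the theorems.

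\vspace{2pt}
\emph{Notations}. We write $[N]$ for $\{1,\dots,N\}$, $\I(\cdot)$ for an indicator, $\Bin(k,p)$ for a binomial variable, and $\Phi$ for the standard normal distribution function.

\section{Problem Formulation}\label{sec:problem}

This section recalls the model and the relaxation of \cite{chenhou}.

\subsection{Contextual Restless Bandits}

The context $g_t$, $t=0,1,\dots$, is an exogenous Markov chain on a finite set $\sG$ with kernel $G(g'|g)$. Arm $i\in[N]$ has a state $s_{i,t}$ in a finite or countable set $\sS$ and receives an action $a_{i,t}\in\{0,1\}$. It earns $r_{i,t}=R_i(g_t,s_{i,t},a_{i,t})$ and draws its next state from $P_i(\cdot|g_t,s_{i,t},a_{i,t})$, independently of the other arms. Rewards are bounded.\footnote{This is automatic for finite $\sS$. For infinite $\sS$ the theorem is false without some restriction on the rewards; see the end of Appendix \ref{app:sharp}.}

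A policy is a randomized rule $\pi(\bm a|\bm s,g)$ that chooses the vector of actions from the vector of states and the context. Given $\beta\in(0,1)$ and budgets $C_g\ge0$, the problem is
\begin{subequations}\label{eq:primal}
\begin{align}
(\textbf{Primal}):\ \ &\max_\pi\ \E_\pi\Big[\sum_{t=0}^\infty\sum_{i=1}^N\beta^t r_{i,t}\Big]\label{eq:obj}\\
\text{s.t. }&\sum_{i=1}^N a_{i,t}\le C_{g_t},\quad\forall t\ge 0.\label{eq:hard}
\end{align}
\end{subequations}

\subsection{Relaxation of the Budget}

The \textbf{Relaxed} problem keeps the objective \eqref{eq:obj} and replaces \eqref{eq:hard} with
\begin{equation}\label{eq:soft}
\E_\pi\Big[\sum_{t=0}^\infty\beta^t\,\I(g_t=g)\Big(\sum_{i=1}^N a_{i,t}-C_g\Big)\Big]\le0,\ \ \forall g\in\sG.
\end{equation}
The two optimal values are denoted by $V^N_\pri$ and $V^N_\rel$. Since \eqref{eq:hard} implies \eqref{eq:soft}, we have $V^N_\rel\ge V^N_\pri$.

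\section{Policy Design via a Fixed Order of Arms}\label{sec:policy}

For identical arms, let $\pi^*_\rel(a|g,s)$ be an optimal policy of the Relaxed problem with $N=1$. We use the following version of the ID policy of \cite{id}. At time $t$, each arm $i$ independently draws a \emph{request} $b_{i,t}\sim\pi^*_\rel(\cdot|g_t,s_{i,t})$. Requests are granted in order while the budget lasts:
\begin{equation}\label{eq:id}
a_{k,t}=b_{k,t}\,\I\big(b_{1,t}+\dots+b_{k,t}\le C_{g_t}\big),\quad k\in[N].
\end{equation}
This rule has the form $\pi(\bm a|\bm s,g)$ and satisfies \eqref{eq:hard}. Its expected discounted reward $V^N_\id$ is therefore at most $V^N_\pri$.

We compare it with the \emph{free system}, in which every request is granted. Actions and rewards in the free system are written $\hat a_{i,t}$ and $\hat r_{i,t}$.

\section{Asymptotic Optimality Analysis}\label{sec:analysis}

We keep the hypotheses of \cite[Theorem 1]{chenhou}, except that the transition probabilities need not be rational.

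\begin{assumption}\label{ass}
The CRB system has these properties:
\begin{itemize}
\item[(i)] The arms are identical: $P_i=P$ and $R_i=R$.
\item[(ii)] For some $T\ge1$, $g_{t+T}=g_t$ for all $t$.
\item[(iii)] $C_g=\alpha_gN$, where $\alpha_g\ge0$ does not depend on $N$.
\item[(iv)] $g_0$ is uniform on $\sG$. Given $g_0=g$, the initial states are independent with law $m^*_g$, the steady-state distribution of one arm under $\pi^*_\rel$:
\begin{equation}\label{eq:m}
m^*_g(s)=\lim_{t\to\infty}\Prb_{\pi^*_\rel}(s_{1,t}=s\,|\,g_t=g).
\end{equation}
\end{itemize}
\end{assumption}

As in \cite{chenhou}, the existence of the distributions \eqref{eq:m} is part of the hypothesis. All values, and the optimality of $\pi^*_\rel$, refer to the initial law in (iv).

We need two basic facts about the free system. Versions of both appear in \cite{chenhou}, and we prove them here to keep the paper self-contained.

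\begin{lemma}\label{lem:free}
Under Assumption \ref{ass}:
\begin{itemize}
\item[(a)] The free system has expected discounted reward $V^N_\rel$.
\item[(b)] Given $g_t=g$, the actions $\hat a_{1,t},\dots,\hat a_{N,t}$ are independent Bernoulli variables with a common mean $p_g\le\alpha_g$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof}.
(a) The free system satisfies \eqref{eq:soft} and earns $NV^1_\rel$. Conversely, for any $\pi$ satisfying \eqref{eq:soft}, put
\[
x(g,s,a)=\frac1N\sum_{i,t}\beta^t\,\Prb_\pi(g_t=g,s_{i,t}=s,a_{i,t}=a).
\]
Let $y(g,s)=\sum_ax(g,s,a)$, and choose a one-arm policy $\rho$ with $x(g,s,a)=y(g,s)\rho(a|g,s)$. Let $\mu$ be the initial law of $(g,s)$ and $K$ its transition matrix under $\rho$. Separating the term $t=0$ gives $y=\mu+\beta yK$, so $y=\sum_t\beta^t\mu K^t$. Thus $x$ also gives the discounted visit counts of one arm under $\rho$. The objective and \eqref{eq:soft} are linear in $x$, so $\rho$ is feasible for $N=1$ and earns $1/N$ of the reward of $\pi$. Hence $V^N_\rel\le NV^1_\rel$.

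(b) By (ii) and (iv), $G^T$ is the identity. So $G(h|g)>0$ forces $G^{T-1}(g|h)=1$, and distinct contexts have no common successor. As $\sG$ is finite, $g_{t+1}=\sigma(g_t)$ for a permutation $\sigma$. Conditioning on $g_t$ therefore fixes the whole context path and leaves the free arms independent.

Let $K_g$ be the state transition matrix of $\pi^*_\rel$ in context $g$. Advancing \eqref{eq:m} by one step gives $m^*_{\sigma(g)}=m^*_gK_g$. (For infinite $\sS$, Fatou's lemma gives ``$\ge$'', and both sides have mass one.) By (iv), each free arm thus has state law $m^*_{g_t}$ at every time $t$. Given $g_t=g$, it is active with probability $p_g=\sum_sm^*_g(s)\pi^*_\rel(1|g,s)$. Constraint \eqref{eq:soft} for $N=1$ now reads $(p_g-\alpha_g)\sum_t\beta^t/|\sG|\le0$. \qed

\vspace{2pt}
Put $H=1/(1-\beta)$ and $\Delta=\sup R-\inf R$. Let $\alpha$ be the smallest positive $\alpha_g$, or $1$ if there is none.

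\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for every $N\ge1$,
\begin{equation}\label{eq:main}
V^N_\rel-V^N_\id\le\Delta H\Big(1+2\sqrt{HN/\alpha}\Big).
\end{equation}
In particular, $V^N_\rel\ge V^N_\pri\ge V^N_\rel-\mathcal O(\sqrt N)$.
\end{theorem}

The last assertion is \cite[Theorem 1]{chenhou}. Appendix \ref{app:main} gives the proof, which is short because of the fixed order. An arm whose request is refused may leave its steady state, request more often, and cause other arms to be refused. Under \eqref{eq:id}, such a disturbance reaches only arms with larger labels, so its spread never has to be followed.

The next result is not needed for Theorem \ref{thm:main}. It shows that the method gives the right worst-case order in both $N$ and $H$.

\begin{theorem}\label{thm:sharp}
Under Assumption \ref{ass}, for every $N\ge1$,
\begin{equation}\label{eq:upper}
V^N_\rel-V^N_\id\le\Delta H\Big(1+\frac2\alpha\sqrt{N\ln(eH)}\Big).
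\end{equation}
Conversely, there is a three-state system satisfying Assumption \ref{ass}, with $\Delta=1$ and $\alpha=1/2$, such that for every $\beta\in(1/2,1)$,
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\frac{V^N_\rel-V^N_\pri}{\sqrt N}\ge\frac{H\,\Phi^{-1}(\beta)}9 .
\end{equation}
\end{theorem}

Since $\Phi^{-1}(\beta)\sim\sqrt{2\ln H}$ as $\beta\to1$, the two coefficients of $\sqrt N$ agree up to a constant factor in this limit. The proof is in Appendix \ref{app:sharp}.

\section{Conclusion}\label{sec:conclusion}

When arms are served in a fixed order, the relaxation gap of a discounted CRB is bounded by a sum of binomial tail probabilities. This proves the theorem of Chen and Hou with an explicit constant and an explicit stationary policy, and it determines the worst-case dependence on the discount factor. Like their theorem, these results make no claim about the index policy of \cite{chenhou} or about non-periodic contexts.

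\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textit{Proof}. In the free system, define for $k\in[N]$
\[
B_{k,t}=\hat a_{1,t}+\dots+\hat a_{k,t},\quad \tau_k=\inf\{t:B_{k,t}>C_{g_t}\},
\]
with $\inf\emptyset=\infty$ and $\beta^\infty=0$.

\vspace{2pt}
\textit{Step 1): Arm $k$ loses nothing before time $\tau_k$.} Run the ID policy and the free system with the same contexts, the same initial states, and the same random numbers for each arm's requests and transitions. Suppose that arms $1,\dots,k$ have the same states in both systems at a time $t<\tau_k$. Then they make the same requests. These total $B_{k,t}\le C_{g_t}$, so \eqref{eq:id} grants them all, and the next states agree too. By induction, $r_{k,t}=\hat r_{k,t}$ for all $t<\tau_k$. From then on, arm $k$ loses at most $\Delta$ per step. By Lemma \ref{lem:free}(a),
\begin{equation}\label{eq:key}
V^N_\rel-V^N_\id\le\Delta H\sum_{k=1}^N\E\big[\beta^{\tau_k}\big].
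\end{equation}

\textit{Step 2): Bounding $\E[\beta^{\tau_k}]$.} Let $k=N-j$ with $j\ge1$. By Lemma \ref{lem:free}(b), given $g_t=g$, the variable $B_{k,t}$ is binomial with mean at most $C_g-j\alpha_g$ and variance at most $N\alpha_g$. It is zero if $\alpha_g=0$. Otherwise, by Chebyshev's inequality, it exceeds $C_g$ with probability at most $N\alpha_g/(j\alpha_g)^2\le N/(\alpha j^2)$. Hence
\begin{equation}\label{eq:union}
\E\big[\beta^{\tau_k}\big]\le\sum_{t=0}^\infty\beta^t\,\Prb(B_{k,t}>C_{g_t})\le\frac{HN}{\alpha j^2}.
\end{equation}
Also $\beta^{\tau_k}\le1$ for every $k$, including $k=N$. Therefore
\[
\sum_{k=1}^N\E\big[\beta^{\tau_k}\big]\le1+\int_0^\infty\!\min\Big\{1,\frac{HN}{\alpha u^2}\Big\}du=1+2\sqrt{\frac{HN}{\alpha}}.
\]
Substituting in \eqref{eq:key} gives \eqref{eq:main}. The last assertion follows from $V^N_\rel\ge V^N_\pri\ge V^N_\id$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

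\noindent\textit{Proof}. \textit{Step 1): Upper bound.} Hoeffding's inequality \cite{hoeffding} states that $\Prb(\Bin(k,p)\ge kp+u)\le e^{-2u^2/k}$ for $u\ge0$. It replaces the right side of \eqref{eq:union} with $He^{-2\alpha^2j^2/N}$. Put $L=\ln(eH)\ge1$. Since $\min\{1,v\}\le v^{1/L}$ for $v\ge0$, and $H^{1/L}\le e$,
\begin{align*}
\sum_{k=1}^N\E\big[\beta^{\tau_k}\big]&\le1+e\int_0^\infty e^{-2\alpha^2u^2/(NL)}\,du\\
&=1+\frac{e\sqrt{\pi/8}}{\alpha}\sqrt{NL}.
\end{align*}
As $e\sqrt{\pi/8}<2$, inequality \eqref{eq:key} gives \eqref{eq:upper}.

\vspace{2pt}
\textit{Step 2): Lower bound.} We modify the two-state example of \cite[Remark 3.1]{ggy} by adding an absorbing state. Take one context, budget $N/2$, and $\sS=\{0,1,\dagger\}$. The state $\dagger$ is absorbing and pays $0$, and the other two states pay $1$. An arm left passive in state $1$ moves to $\dagger$. In all other cases, an arm in $\{0,1\}$ moves to a uniform state in $\{0,1\}$. The initial law is uniform on $\{0,1\}$.

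Activating exactly in state $1$ preserves this law, satisfies \eqref{eq:soft}, and always earns the maximal reward. So Assumption \ref{ass} holds and $V^N_\rel=NH$.

Fix a policy satisfying \eqref{eq:hard}, and let $D_t$ be the number of arms in $\dagger$ at time $t$. It is nondecreasing in $t$. The states and actions before time $t$ determine $D_t$, and given them, the number of arms in state $1$ at time $t$ is $\Bin(N-D_t,1/2)$. At most $N/2$ of these arms escape absorption. For an integer $0\le d<N$, put
\[
q=\Prb\big(\Bin(N-d,1/2)>N/2+d\big).
\]
Whenever $D_t\le d$, we have $D_{t+1}>d$ with conditional probability at least $q$. Thus $\Prb(D_t>d)\ge1-(1-q)^t$. The policy earns $NH-\sum_t\beta^t\E[D_t]$, so
\[
V^N_\rel-V^N_\pri\ge d\sum_{t=0}^\infty\beta^t\big(1-(1-q)^t\big)=\frac{dH\beta q}{1-\beta+\beta q}.
\]
Choose $d=\lfloor\Phi^{-1}(\beta)\sqrt N/3\rfloor$. The threshold in the definition of $q$ lies $3d/\sqrt{N-d}\to\Phi^{-1}(\beta)$ standard deviations above the mean, so $q\to1-\beta$ by the central limit theorem. Then $\beta q/(1-\beta+\beta q)\to\beta/(1+\beta)\ge1/3$, which proves \eqref{eq:lower}. \qed

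\vspace{2pt}
The example also shows why rewards must be restricted when $\sS$ is infinite. Replace $\dagger$ with a deterministic path $\dagger_1\to\dagger_2\to\cdots$ on which $\dagger_n$ pays $-\beta^{-n}$. Every policy satisfying \eqref{eq:hard} sends some arm down this path with positive probability. Hence $V^N_\pri=-\infty$, while $V^N_\rel=NH$.

\begin{thebibliography}{11}

\bibitem{whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{Journal of Applied Probability}, vol.~25A, pp. 287--298, 1988.

\bibitem{chenhou}
X.~Chen and I.-H. Hou, ``Contextual restless multi-armed bandits with application to demand response decision-making,'' arXiv:2403.15640, 2024.

\bibitem{bz22}
D.~B. Brown and J.~Zhang, ``Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality,'' \emph{Operations Research}, vol.~70, no.~5, pp. 3015--3033, 2022.

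\bibitem{ggy}
N.~Gast, B.~Gaujal, and C.~Yan, ``Exponential convergence rate for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064, 2020.

\bibitem{ww}
R.~R. Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{Journal of Applied Probability}, vol.~27, no.~3, pp. 637--648, 1990.

\bibitem{zf}
X.~Zhang and P.~I. Frazier, ``Near-optimality for infinite-horizon restless bandits with many arms,'' arXiv:2203.15853, 2022.

\bibitem{ghosh}
A.~Ghosh, D.~Nagaraj, M.~Jain, and M.~Tambe, ``Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits,'' in \emph{Proc. AAMAS}, 2023, arXiv:2211.00112.

\bibitem{bz25}
D.~B. Brown and J.~Zhang, ``Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation,'' \emph{Operations Research}, 2025, doi:10.1287/opre.2022.0601.

\bibitem{ftva}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2306.00196.

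\bibitem{id}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' arXiv:2402.05689, 2024.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
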